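\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G_n}
\newcommand{\N}{\mathcal N_n}

\title{The Functional Dependence of\\ Locally Dependent Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether data with a dependency graph can be generated from independent node-level shocks with weak functional dependence, when the shocks and the response functions may be chosen freely. The answer is negative on every large connected network. For $q>1$ and $\theta=1-1/q$, we show that every representation of a certain four-valued locally dependent array on $n$ nodes has $L_q$ dependence-adjusted norm at least $n^{\kappa-o(1)}$, where $\kappa=\min\{\theta^2,\theta/(1+\theta)\}$. The exponent is exact: on the ring, every bounded locally dependent array has a representation with norm at most $n^{\kappa+o(1)}$. We also find the exact exponent on networks of growth dimension $d$ when the dependence measure is replaced by its monotone envelope. It equals $\theta(1-1/(dq))$. On these networks, a dependency graph guarantees no faster power-law decay of functional dependence than is available for arbitrarily dependent bounded data.
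\end{abstract}

\section{Introduction}
Limit theory for network data often starts from one of two models. In the first, the network is a dependency graph: two groups of units with no link between them are independent. In the second, the observations are functions of independent shocks placed at the nodes, and the effect of a shock is required to fade with distance. \citet{SZ} use the second model to obtain Gaussian approximations and network HAC inference in high dimensions. Their bounds are expressed through a dependence-adjusted norm, which their assumptions keep bounded.

It is tempting to regard the first model as the finite-range case of the second. In applications, dependency graphs usually do come from functions of nearby shocks. However, a dependency graph is a property of the law of the data, whereas functional dependence is a property of a chosen representation of that law. Conclusions about coverage depend only on the law, so any representation may be used to verify the assumptions. This raises the following question. How small can the dependence-adjusted norm of locally dependent data be made by the best choice of shocks?

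Our main contribution is to determine the exponent of this minimal norm in the worst case. We exhibit a four-valued array for which every connected network on $n$ nodes is a dependency graph, and all of whose representations have $L_q$ norm at least $n^{\kappa(q)-o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa(q)=
\begin{cases}
(1-1/q)^2 & \text{if } 1<q\le (3+\sqrt5)/2,\\[2pt]
(q-1)/(2q-1) & \text{if } q\ge (3+\sqrt5)/2.
\end{cases}
\end{equation}
On the ring, we represent every bounded locally dependent array with norm at most $n^{\kappa(q)+o(1)}$. The two regimes correspond to two constructions. For small $q$ the shocks that generate the data sit at random nodes, and for large $q$ they sit on a fixed grid.

Our second contribution shows how the growth of the network enters. Dependence conditions are usually stated through a bound that decreases with distance. For the norm built from the least such bound, the exact exponent on networks of growth dimension $d$ is $(1-1/q)(1-1/(dq))$. Without any independence assumption it is $1-1/q$. Thus the gain from a dependency graph shrinks as $d$ or $q$ grows.

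The question connects three literatures. Normal approximation under dependency graphs is studied by \citet{BR}, \citet{CS} and, in high dimensions, \citet{FK}. Functional dependence originates with \citet{Wu}; see \citet{ZW} for high-dimensional time series and \citet{JWWX} for a network version that uses no metric. \citet{Hei} compares it with mixing for time series that come with a representation. We are not aware of earlier work that minimizes the network norm over representations.

Closer to our question is the literature on finitely dependent processes. \citet{BGM} and \citet{HL} show that a stationary $1$-dependent sequence need not be a finite-window function of an i.i.d.\ sequence. \citet{Spi} shows that a random finite window suffices, and our upper bounds use his device of sampling along an increasing sequence of sets. \citet{LNR} give a finitely dependent law on a ring with three pendant nodes that cannot be approximated using only shocks within distance $o(n)$. A failure of exponential decay on such networks is implicit in their result. These negative results concern the distance to the shocks that are used. They give no lower bound on the dependence-adjusted norm, which on the ring charges only a constant for a shock at a given distance, however large.

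Our main lower bound is also related to the complexity of sampling. \citet{Vio} shows that a randomness extractor yields a law that is hard to generate when each output depends on few inputs; see \citet{BKMO} for recent results. We borrow the strategy of finding a simple source inside a putative sampler. In our problem each output may depend on every input. Discarding weak influences at a small cost in total variation leaves up to $n^{1/(q-1)}$ inputs per output even when the norm is bounded, which is no restriction for $q\le2$. We instead perturb a few shocks, selected according to the realized data in a reversible way.

\medskip\noindent
{\bf Organization:}
Section \ref{sec:setup} defines the two notions of dependence. Section \ref{sec:main} states the results, and Section \ref{sec:summary} concludes. All proofs are in the appendix.

\medskip\noindent
{\bf Notation:}
We write $\|X\|_q=(\E|X|^q)^{1/q}$. Unless stated otherwise, $q>1$ is fixed and $\theta=1-1/q$, so that $\kappa=\kappa(q)=\min\{\theta^2,\theta/(1+\theta)\}$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $q$ and on growth constants, but not on $n$ or on the law of the data. Sums of bits are taken modulo two.

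\section{Two Dependence Frameworks}\label{sec:setup}
\subsection{Network Topology and Local Dependence}
Let $\G$ be a connected undirected network on $V_n=\{1,\dots,n\}$, with graph distance $d_n$ and diameter $L$. Write $\N(i,r)=\{u:d_n(i,u)\le r\}$, let $N_n(i,r)$ be its size, and let $N_n^\partial(i,s)$ be the number of nodes at distance exactly $s$ from $i$.

An array $X=(X_i)_{i\in V_n}$ is \emph{locally dependent} on $\G$ if $X_A$ and $X_B$ are independent whenever $A,B\subset V_n$ are disjoint and no link joins them.

\subsection{Functional Dependence and the Choice of Shocks}
A \emph{representation} of $X$ consists of independent shocks $\varepsilon=(\varepsilon_u)_{u\in V_n}$, with values in arbitrary spaces, and measurable functions $H_i$ such that $(H_i(\varepsilon))_{i\in V_n}$ has the law of $X$. We then identify $X_i$ with $H_i(\varepsilon)$. Let $X_i^{*(u)}$ be its value after $\varepsilon_u$ is replaced by an independent copy. As in \citet{SZ}, set
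\[
\delta_{i,u,q}=\|X_i-X_i^{*(u)}\|_q,\qquad
\delta_{s,q}=\max_{d_n(i,u)=s}\delta_{i,u,q},\qquad
\Theta_{n,q}=\max_{i}\sum_{s\ge0}N_n^\partial(i,s)\,\delta_{s,q}.
\]
The last quantity is the dependence-adjusted norm. Its monotone version $\bar\Theta_{n,q}$ is defined with $\max_{t\ge s}\delta_{t,q}$ in place of $\delta_{s,q}$. Since $d_n$ is symmetric,
\begin{equation}\label{eq:rowcol}
\max\Bigl\{\max_i\sum_u\delta_{i,u,q},\ \max_u\sum_i\delta_{i,u,q}\Bigr\}\le\Theta_{n,q}\le\bar\Theta_{n,q}.
\end{equation}

Our objects of interest are
\[
M_q(\G)=\sup_X\,\inf\,\Theta_{n,q}
\qquad\text{and}\qquad
\bar M_q(\G)=\sup_X\,\inf\,\bar\Theta_{n,q}.
\]
The suprema are over centered, $[-1,1]$-valued arrays that are locally dependent on $\G$, and the infima are over representations.

We work with the influences $I_{iu}=\P(X_i\ne X_i^{*(u)})$, which satisfy $\delta_{i,u,q}\le2I_{iu}^{1/q}$. All our upper bounds are bounds on $I_{iu}$. They hold with the same proofs and constants for observations in $[-1,1]^p$, for all coordinates at once and for any $p$.

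\begin{remark}[Arbitrary Dependence]\label{rem:arb}
Every $[-1,1]$-valued array has a representation with $I_{iu}\le2/n$. Give each node a uniform priority and a uniform seed, and generate the whole array from the seed of the node with the highest priority. Hence $\bar\Theta_{n,q}\le4n^\theta$ is always attainable. This order is exact when all $X_i$ equal one random sign. Indeed, the Efron--Stein inequality then gives a node $u$ with $I_{iu}\ge1/(2n)$ for all $i$, and \eqref{eq:rowcol} applies.
\end{remark}

\section{Optimal Representations}\label{sec:main}
\subsection{Parity Arrays}
The lower bounds use the following arrays. Let $P\subset V_n$ induce a connected subgraph, with $|P|\ge3$, and let $f:\{0,1\}^P\to\{0,1\}$. Draw bits $(\xi_i,y_i)_{i\in V_n}$ uniformly subject to
\begin{equation}\label{eq:parity}
\sum_{i\in P}y_i=f(\xi_P),
\end{equation}
and put $X_i=(4\xi_i+2y_i-3)/3$. We call $X$ a \emph{parity array} and identify $X_i$ with $(\xi_i,y_i)$.

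If any one node of $P$ is deleted, the remaining observations are i.i.d.\ uniform on $\{\pm1,\pm1/3\}$. If disjoint sets $A$ and $B$ have no link between them, then either $A\cup B$ misses a node of $P$, or one of the two sets contains $P$. In both cases $X_A$ and $X_B$ are independent. Thus $X$ is centered and locally dependent. Also, $\delta_{i,u,q}\ge\frac23I_{iu}^{1/q}$ in every representation.

\subsection{The Dependence-Adjusted Norm}
\begin{theorem}[Exact Exponent of the Norm]\label{th:norm}${}$\\
(i) There is a sequence of parity arrays with $P=V_n$ that has the following property. For all $q>1$, $\eta>0$ and $n\ge n_0(q,\eta)$, every representation satisfies
\[
\max\Bigl\{\max_i\sum_u\delta_{i,u,q},\ \max_u\sum_i\delta_{i,u,q}\Bigr\}\ge n^{\kappa(q)-\eta}.
\]
Consequently, $M_q(\G)\ge n^{\kappa(q)-\eta}$ for every connected network $\G$.\\
(ii) If $\G$ is the ring, then $M_q(\G)\lesssim n^{\kappa(q)}(\log n)^C$. The logarithmic factor can be dropped if $q\ge(3+\sqrt5)/2$.
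\end{theorem}

The array in part (i) does not depend on the network, so measuring distance in a different connected network does not help. The maximum over rows and columns is needed. Generating everything from one shock makes the row sums bounded, while letting one node enforce \eqref{eq:parity} makes the column sums bounded.

\subsection{Monotone Envelopes}
For the monotone norm we use a two-sided growth condition.

\begin{assumption}[Growth Dimension]\label{ass:growth}
There are constants $d\ge1$ and $c_V,C_V>0$ such that $c_V(1+r)^d\le N_n(i,r)\le C_V(1+r)^d$ for all $n$, all $i\in V_n$ and all integers $0\le r\le L$.
\end{assumption}

\begin{theorem}[Exact Exponent of the Monotone Norm]\label{th:mono}
Under Assumption \ref{ass:growth},
\[
n^{\theta(1-\frac1{dq})}\ \lesssim\ \bar M_q(\G)\ \lesssim\ n^{\theta(1-\frac1{dq})}(\log n)^C.
\]
\end{theorem}

We illustrate the theorems with the two examples of \citet{SZ}.

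\begin{example}[Ring Network]
Here $d=1$. For $q>4$, the range used for Gaussian approximation, $M_q=n^{(q-1)/(2q-1)+o(1)}$ and $\bar M_q=n^{\theta^2+o(1)}$. The gap arises because an optimal representation uses only a sparse set of large distances.
\end{example}

\begin{example}[Regular Geometric Graph]
Link points of $[0,1]^2$ that are within distance $r_n\asymp n^{-1/2}$. Suppose that the points are $cr_n$-separated and that every location is within $r_n/4$ of a point. Following a segment in steps of length $r_n/2$ shows that $r_nd_n$ is comparable to Euclidean distance. Assumption \ref{ass:growth} then holds with $d=2$, and $\bar M_q=n^{(1-1/q)(1-1/(2q))+o(1)}$.
\end{example}

\subsection{Implications for Decay Conditions}
\begin{corollary}[Best Power Law]\label{cor:decay}
Let $q\ge1$, and suppose that $N_n(i,r)\le C_V(1+r)^d$ for all $n,i,r$.\\
(i) If $a>d/q$, the arrays of Theorem \ref{th:norm}(i) have no representations with $\delta_{s,q}\lesssim(1+s)^{-a}$ uniformly in $n$ and $s$. In particular, they have none with exponential decay.\\
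(ii) If $L\lesssim n^{1/d}$, every $[-1,1]$-valued array, locally dependent or not, has a representation with $\delta_{s,q}\lesssim(1+s)^{-d/q}$.
\end{corollary}

\begin{remark}
These results limit the scope of functional dependence conditions; they do not contradict theorems proved under them. Corollary \ref{cor:decay} shows that no choice of shocks verifies Assumption 3.2 of \citet{SZ} for our array. Keeping the norm explicit in their bounds does not help either. The HAC rate in their Corollary 4.1(i) is at least $n^{-1/2}\Theta_{n,q}^2$, which diverges for our array because $\kappa(q)>3/7$ for $q>4$. Yet any $n-1$ of the observations are i.i.d. Theorem \ref{th:norm}(i) also excludes the metric-free sufficient condition in Lemma 3.4(ii) of \citet{JWWX}, in its unconditional form, since that condition bounds both row and column sums.
\end{remark}

\section{Summary and Discussions}\label{sec:summary}
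Local dependence on a network is not a special case of weak functional dependence. In the worst case, the best representation has a norm that grows as a power of the sample size. We identified this power for the dependence-adjusted norm on the ring, showed that no connected network has a smaller one, and identified it for the monotone norm in every growth dimension.

Two questions remain open. For $d>1$, our results place the exponent of $M_q$ between $\kappa(q)$ and $\theta(1-1/(dq))$ but do not determine it. Also, the function $f$ in Theorem \ref{th:norm} is obtained by random choice, whereas the one in Theorem \ref{th:mono} is a product of two bits. We do not have an explicit function that attains $\kappa(q)$.

\clearpage
\appendix
\section*{Appendix}
\section{Proofs for the Main Results in Section \ref{sec:main}}\label{sec:proof}
For Theorem \ref{th:norm}(i), we show that a representation with small norm produces a large set of outcomes that has a short description. A random constraint \eqref{eq:parity} is violated on at least a third of every such set. For Theorem \ref{th:mono}, it is enough to perturb shocks near the two ends of a path. The upper bounds generate the data inside separated cells first and fill in the separators afterwards.

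Sections \ref{sec:lower} and \ref{sec:upper} state five lemmas, which are proved in Appendix \ref{sec:lemmas}. Section \ref{sec:final} derives the main results from them.

\subsection{Lemmas for the Lower Bounds}\label{sec:lower}
Let $\mathbb A=\{0,1\}^2$, and let $K\le n$ and $r$ satisfy $\binom Kr\ge n^3$. A map $\Phi=(\Phi_1,\dots,\Phi_n)$ from the $r$-subsets of $[K]=\{1,\dots,K\}$ to $\mathbb A^n$ is called \emph{simple} if
\begin{itemize}
\item each $\Phi_i(z)$ depends only on $z\cap A_i$, for a set $A_i\subset[K]$ with $|A_i|\le\log_2n$; and
\item the $\xi$-parts of the vectors $\Phi(z)$ are distinct for distinct $z$.
\end{itemize}

\begin{lemma}[A Generic Constraint]\label{lem:generic}
For all large $n$ there is $f_n:\{0,1\}^n\to\{0,1\}$ such that, for every simple map, at most two thirds of its values satisfy $\sum_iy_i=f_n(\xi)$.
\end{lemma}

\begin{lemma}[Small Influences Yield a Simple Map]\label{lem:structure}
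Fix $q>1$ and $\eta\in(0,1)$, let $n\ge n_0(q,\eta)$, and put $\Lambda=n^{\kappa(1-\eta)}$. Let $X=(\xi_i,y_i)_{i\le n}$ be a function of $n$ independent shocks, with $\P(\xi_i=1)=1/2$ for all $i$ and
\begin{equation}\label{eq:Lambda}
\max_i\sum_uI_{iu}^{1/q}\le\Lambda,\qquad\max_u\sum_iI_{iu}^{1/q}\le\Lambda.
\end{equation}
If $X\in\mathcal S$ almost surely, then some simple map has more than two thirds of its values in $\mathcal S$.
\end{lemma}

The constraint in the next lemma is that of \citet{PR}, spread along a path.

\begin{lemma}[Influence across a Path]\label{lem:path}
Let $P=\{v_0,\dots,v_L\}$ be a shortest path with $L\ge4$, and take $f=\xi_{v_0}\xi_{v_L}$. If a representation of this parity array has $\max_i\sum_uI_{iu}^{1/q}\le\Lambda$, then
\[
\varphi:=\max_{d_n(i,u)\ge L/4}I_{iu}\ \ge\ \frac{(100\Lambda)^{-1/\theta}}{L+1}.
\]
\end{lemma}

\subsection{Lemmas for the Upper Bounds}\label{sec:upper}
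\begin{lemma}[Shocks on a Grid]\label{lem:ring}
Let $X$ be locally dependent on the ring, and let $1\le\ell\le n$ be an integer. There is a representation with the following property. If $s=d_n(i,u)\ge\ell$, then $I_{iu}\le2\ell/s$, and $I_{iu}=0$ unless $s\equiv0$ or $s\equiv n\pmod\ell$.
\end{lemma}

\begin{lemma}[Shocks at Random Nodes]\label{lem:cells}
Suppose that Assumption \ref{ass:growth} holds, $X$ is locally dependent, and $n$ is large. Put $h=\log^2n$ and $\ell=\lceil L^{1-1/(dq)}\rceil$. There is a representation with
\[
I_{iu}\lesssim h\ell^{-d}\ \text{ for all }i,u,
\qquad
I_{iu}\lesssim\frac{h^5\ell^{-d}}{d_n(i,u)}\ \text{ if }d_n(i,u)>18h\ell.
\]
\end{lemma}

\subsection{Proofs of Theorems \ref{th:norm} and \ref{th:mono} and Corollary \ref{cor:decay}}\label{sec:final}
\begin{proof}[Proof of Theorem \ref{th:mono}]
Assumption \ref{ass:growth} gives $L^d\asymp n$. Take any representation of the array in Lemma \ref{lem:path}. The lemma applies with $\Lambda=\frac32\bar\Theta_{n,q}$. The monotone envelope is at least $\frac23\varphi^{1/q}$ at all distances up to $L/4$, so $L^d\varphi^{1/q}\lesssim\Lambda$. Combining the two bounds gives $\Lambda^{q+1/\theta}\gtrsim L^{dq-1}$. Since $q+1/\theta=q/\theta$, we obtain $\Lambda\gtrsim L^{\theta(d-1/q)}$, which is the lower bound.

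For the upper bound, summing over dyadic shells gives $\sum_{u\ne i}d_n(i,u)^{-1/q}\lesssim L^{d-1/q}$. The representation in Lemma \ref{lem:cells} therefore has
\[
\bar\Theta_{n,q}\lesssim h^C\ell^{-d/q}\bigl(\ell^d+L^{d-1/q}\bigr)\lesssim h^CL^{\theta(d-1/q)},
\]
because $\ell^d\asymp L^{d-1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
(i) Use $f_n$ from Lemma \ref{lem:generic}, and let $\mathcal S$ be the set defined by \eqref{eq:parity}. By Lemma \ref{lem:structure}, no representation satisfies \eqref{eq:Lambda} when $n$ is large. The claim follows from $\delta_{i,u,q}\ge\frac23I_{iu}^{1/q}$ and \eqref{eq:rowcol}, since $\eta$ is arbitrary.

(ii) In the representation of Lemma \ref{lem:ring}, each interval $[t\ell,(t+1)\ell)$ with $t\ge1$ contains at most two distances $s$ with $\delta_{s,q}\ne0$, and there $\delta_{s,q}\le2(2/t)^{1/q}$. Each shell has at most two nodes. Hence
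\[
\Theta_{n,q}\lesssim\ell+\sum_{1\le t\le n/\ell}t^{-1/q}\lesssim\ell+(n/\ell)^\theta.
\]
The choice $\ell=\lceil n^{\theta/(1+\theta)}\rceil$ gives $M_q\lesssim n^{\theta/(1+\theta)}$. Theorem \ref{th:mono} with $d=1$ gives $M_q\lesssim n^{\theta^2}(\log n)^C$. Finally, $\theta/(1+\theta)\le\theta^2$ if and only if $\theta^2+\theta\ge1$, that is, $q\ge(3+\sqrt5)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:decay}]
A representation as in (i) would have $I_{iu}\lesssim(1+d_n(i,u))^{-aq}$. Choose $q'\in(1,aq/d)$. Since $aq/q'>d$, summing over dyadic shells gives $\Theta_{n,q'}=O(1)$, which contradicts Theorem \ref{th:norm}(i). Part (ii) follows from Remark \ref{rem:arb}, because $1/n\lesssim(1+s)^{-d}$ for $s\le L$.
\end{proof}

\section{Proofs of the Lemmas in Appendix \ref{sec:proof}}\label{sec:lemmas}
\subsection{Auxiliary Notation and Facts}
Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\omega_u=(\varepsilon_u,\varepsilon'_u)$. For $U\subset V_n$, let $\omega^U$ be obtained from $\omega$ by swapping the two entries of $\omega_u$ for each $u\in U$. Swaps preserve the law of $\omega$. We write $X(\omega)$ for the array computed from the first entries, so that $I_{iu}=\P(X_i(\omega)\ne X_i(\omega^u))$. Conditional expectations given some of the $\omega_u$ are defined by integrating out the others.

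We use the following inequality of \citet{Fin}. If $\psi_j\ge0$ is a function of $(\omega_u)_{u\in S_j}$, and each $u$ belongs to at most $D$ of the sets $S_j$, where $D\ge1$, then $\E\prod_j\psi_j^{1/D}\le\prod_j(\E\psi_j)^{1/D}$. In particular, if $Y=\sum_jY_j$ and each $Y_j\in[0,1]$ is a function of $(\omega_u)_{u\in S_j}$, then
\begin{equation}\label{eq:finner}
\E e^{tY/D}\le\exp\{(e^t-1)\E Y/D\}\qquad\text{for all }t\in\mathbb R.
\end{equation}

The next observation is from \citet{Spi}.

\begin{lemma}[Sequential Sampling]\label{lem:seq}
Let $X$ be locally dependent, and let $\varnothing=W_{-1}\subset W_0\subset\dots\subset W_{k_*}=V_n$. For $k=0,1,\dots,k_*$ and each connected component $\mathcal C$ of $W_k$, draw $X_{\mathcal C\setminus W_{k-1}}$ from its conditional law given $X_{\mathcal C\cap W_{k-1}}$, using a fresh uniform seed. The output has the law of $X$. The same holds if the sets and the assignment of seeds are random and independent of the seeds.
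\end{lemma}
\begin{proof}
The vectors $X_{\mathcal C}$ are independent across the components of $W_k$. Hence the conditional law of $X_{W_k\setminus W_{k-1}}$ given $X_{W_{k-1}}$ is the product of the laws used at step $k$. For the last claim, condition on the sets and the assignment.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}
There are at most $n^2$ choices of $(K,r)$. For each $i$, there are at most $(n+1)^{\log_2n}$ choices of $A_i$ and at most $4^n$ functions from the subsets of $A_i$ to $\mathbb A$. So there are at most $e^{2n^2}$ simple maps when $n$ is large.

Choose $f_n$ uniformly at random. The values of a fixed simple map have distinct $\xi$-parts, so they satisfy the constraint independently, each with probability $1/2$. By Hoeffding's inequality, more than two thirds do so with probability at most $e^{-n^3/18}$. A union bound completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:structure}}
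Put $\gamma=\eta\theta/4$. Throughout, $n$ is large, and all bounds are uniform over the arrays in the statement. Let
\[
E_{ju}=\{\xi_j(\omega)\ne\xi_j(\omega^u)\}.
\]
We say that the pair $(j,u)$ is \emph{pivotal} on this event, whose probability is at most $I_{ju}$.

\paragraph{Step 1. A Homogeneous Family of Pivotal Pairs.}
This step is a martingale substitute for the isoperimetric inequality of \citet{Tal}. Define
\[
b_{ju}=\bigl|\E[\xi_j(\omega)-\xi_j(\omega^u)\mid\omega_1,\dots,\omega_u]\bigr|,
\qquad
Q_{ju}=\Bigl\{\sum_{v<u}b_{jv}^2\le1\Bigr\}.
\]
Then
\begin{equation}\label{eq:b}
b_{ju}\le\P(E_{ju}\mid\omega_1,\dots,\omega_u)
\qquad\text{and}\qquad
\sum_ub_{ju}^2\mathbf 1_{Q_{ju}}\le2.
\end{equation}
Given $\omega_1,\dots,\omega_{u-1}$, the mean of $b_{ju}^2$ is twice the variance of the $u$-th increment of the Doob martingale of $\xi_j$. Hence
\[
\E\Bigl[\sum_{u>v}b_{ju}^2\Bigm|\omega_1,\dots,\omega_v\Bigr]=2\,\mathrm{Var}(\xi_j\mid\omega_1,\dots,\omega_v)\le\tfrac12,
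\]
with equality for $v=0$. By Markov's inequality, the partial sums of $b_{ju}^2$ exceed one with probability at most $1/2$. The expected sum after the first time they do so is at most $1/2$. Therefore $\sum_u\E b_{ju}^2\mathbf 1_{Q_{ju}}\ge1/4$.

For $\beta\in\{1/2,1/4,\dots\}$, let $F_{ju}^\beta=E_{ju}\cap Q_{ju}\cap\{\beta<b_{ju}\le2\beta\}$. This event is invariant under the swap at $u$. The first inequality in \eqref{eq:b} gives
\[
\sum_\beta\sum_{j,u}\beta\,\P(F_{ju}^\beta)\ge n/8.
\]
Terms with $\beta<n^{-2}$ or $\P(F_{ju}^\beta)\le n^{-2}$ contribute at most $3$. By the pigeonhole principle, there are $\beta,\pi\in\{1/2,1/4,\dots\}$ such that
\begin{equation}\label{eq:P}
\mathcal P=\{(j,u):\pi<\P(F_{ju}^\beta)\le2\pi\}
\quad\text{satisfies}\quad
|\mathcal P|\beta\pi\ge cn/\log^2n.
\end{equation}
Fix these values and write $F_{ju}=F_{ju}^\beta$. Pairs in $\mathcal P$ have $I_{ju}>\pi$. By \eqref{eq:Lambda}, each $j$ and each $u$ occurs in at most $m:=\Lambda\pi^{-1/q}$ of them. Thus $|\mathcal P|\le nm$, and
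\begin{equation}\label{eq:beta}
\beta m\pi=\beta\Lambda\pi^\theta\ge c/\log^2n.
\end{equation}

\paragraph{Step 2. Strong and Weak Influences.}
Define $\tau$ by $\Lambda\tau^\theta=n^{-\gamma}\pi$, and set
\[
S_i=\{u:I_{iu}>\tau\},\qquad D=\Lambda\tau^{-1/q}\ge1.
\]
Since $\tau<\pi$, we have $u\in S_j$ for all $(j,u)\in\mathcal P$. By \eqref{eq:Lambda}, $|S_i|\le D$, each $u$ lies in at most $D$ of the sets $S_i$, and
\begin{equation}\label{eq:weak}
\max_i\sum_{u\notin S_i}I_{iu}\le n^{-\gamma}\pi,
\qquad
\max_u\sum_{i:\,u\notin S_i}I_{iu}\le n^{-\gamma}\pi.
\end{equation}
Substituting the definitions gives
\[
Dm\pi=n^{\eta/4-\gamma}\cdot\Lambda^{(1+\theta)/\theta}\,\pi^{(\theta^2+\theta-1)/\theta}.
\]
This is where the two regimes arise. If $\theta^2+\theta\ge1$, the product of the last two factors is at most $\Lambda^{(1+\theta)/\theta}=\Lambda^{1/\kappa}$. Otherwise, \eqref{eq:beta} gives $\pi^{-1}\le(C\Lambda\log^2n)^{1/\theta}$, and that product is at most $\Lambda^{1/\theta^2}n^{o(1)}=\Lambda^{1/\kappa}n^{o(1)}$. Since $\Lambda^{1/\kappa}=n^{1-\eta}$ and $\eta\ge4\gamma$, in both cases
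\begin{equation}\label{eq:key}
Dm\pi\le n^{1-4\gamma+o(1)}.
\end{equation}

\paragraph{Step 3. Selection Weights.}
For $(j,u)\in\mathcal P$, define
\[
g_{ju}=\tfrac12\beta^2\,\P(F_{ju}\mid\omega_{S_j}).
\]
This is a function of $\omega_{S_j}$ that is invariant under the swap at $u$. The second inequality in \eqref{eq:b} gives $\sum_{u}g_{ju}\le1$ for each $j$. Put
\[
Z=\sum_{(j,u)\in\mathcal P}g_{ju},\qquad
Z_i=\sum_{(j,u)\in\mathcal P:\,u\in S_i}g_{ju},\qquad
\mu=\E Z.
\]
Then $Z\le n$, $\E Z_i\le Dm\beta^2\pi$, and $\mu\ge\frac12|\mathcal P|\beta^2\pi\ge cn\beta/\log^2n$. By \eqref{eq:beta} and \eqref{eq:key},
\[
\frac\mu D\ge\frac{cn}{Dm\pi\log^4n}\ge n^{3\gamma},
\qquad
\frac{\E Z_i}\mu\le\frac{CDm\pi\log^2n}{n}\le n^{-3\gamma}.
\]
In particular, $\mu\ge1$. Group the terms of $Z$ and $Z_i$ by $j$, and apply \eqref{eq:finner} with $t=\pm1$ and Markov's inequality. We find that
\begin{equation}\label{eq:good}
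\mathcal E=\{\mu/2\le Z\le2\mu,\ \max_iZ_i\le n^{-\gamma}\mu\}
\quad\text{satisfies}\quad
\P(\mathcal E^c)\le e^{-n^\gamma}.
\end{equation}

Let $O_u$ be the event that $X_i(\omega)\ne X_i(\omega^u)$ for some $i$ with $u\notin S_i$. We claim that
\begin{equation}\label{eq:errors}
\sum_{(j,u)\in\mathcal P}\E\,g_{ju}\mathbf 1_{O_u}\le n^{-\gamma}\mu,
\qquad
\sum_{(j,u)\in\mathcal P}\E\,g_{ju}\mathbf 1_{E_{ju}^c}\le n^{-\gamma}\mu.
\end{equation}
It suffices to bound each term by $\frac12\beta^2n^{-\gamma}\pi$. For the first sum, use $g_{ju}\le\beta^2/2$ and \eqref{eq:weak}. For the second, $F_{ju}\subset E_{ju}$ gives
\[
\E\,g_{ju}\mathbf 1_{E_{ju}^c}
\le\tfrac12\beta^2\,\E\,\mathrm{Var}(\mathbf 1_{E_{ju}}\mid\omega_{S_j})
\le\tfrac12\beta^2\sum_{v\notin S_j}I_{jv}.
\]
The last step is the Efron--Stein inequality, since redrawing $\omega_v$ for $v\ne u$ changes $\mathbf 1_{E_{ju}}$ with probability at most $2I_{jv}$. Now \eqref{eq:weak} proves the claim.

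\paragraph{Step 4. Construction of the Map.}
Let $K=\lfloor n^{\gamma/3}\rfloor$ and $r=\lceil10/\gamma\rceil$, so that $\binom Kr\ge n^3$. Given $\omega\in\mathcal E$, draw pairs $(j_a,u_a)$, $a\in[K]$, independently from $\mathcal P$ with probabilities $g_{ju}/Z$. Define
\[
A_i=\{a:u_a\in S_i\},\qquad U(z)=\{u_a:a\in z\},\qquad
\Phi_i(z)=X_i\bigl(\omega^{U(z\cap A_i)}\bigr).
\]
Call a list of pairs \emph{separated} if $u_b\notin S_{j_a}$ whenever $a\ne b$. The nodes $u_a$ in a separated list are distinct.

Given $\omega\in\mathcal E$, we have $\P(u_a\in S_i\mid\omega)=Z_i/Z\le2n^{-\gamma}$ for every $i$. Hence the list fails to be separated with probability at most $2K^2n^{-\gamma}$, and some $|A_i|$ exceeds $\log_2n$ with probability at most $n(2Kn^{-\gamma})^{\log_2n}$. By \eqref{eq:errors}, the probability that $\mathcal E$ holds and some selected pair is not pivotal is at most $2Kn^{-\gamma}$. All three bounds tend to zero.

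Outside these events, $A_{j_a}=\{a\}$, and the $\xi$-bit of $\Phi_{j_a}(z)$ equals $\xi_{j_a}(\omega)+\mathbf 1\{a\in z\}$. The $\xi$-part of $\Phi(z)$ then determines $z$. So $\Phi$, restricted to $r$-subsets, is simple with probability $1-o(1)$.

\paragraph{Step 5. Most Values of the Map Are Outcomes of $X$.}
Fix $t\le r$. For a separated list of $t$ pairs, the product $\prod_{a\le t}g_{j_au_a}$ is invariant under swaps at $u_1,\dots,u_t$. Indeed, the $a$-th factor is invariant under the swap at $u_a$ and does not depend on $\omega_{u_b}$ for $b\ne a$. With $\sum^*$ denoting the sum over separated lists of length $t$,
\begin{align*}
&\P\bigl(\mathcal E,\text{ the list is separated, }\omega^{\{u_1,\dots,u_{t-1}\}}\in O_{u_t}\bigr)\\
&\qquad\le(2/\mu)^t\sum\nolimits^*\E\Bigl[\mathbf 1_{O_{u_t}}\bigl(\omega^{\{u_1,\dots,u_{t-1}\}}\bigr)\prod_{a\le t}g_{j_au_a}(\omega)\Bigr]\\
&\qquad=(2/\mu)^t\sum\nolimits^*\E\Bigl[\mathbf 1_{O_{u_t}}(\omega)\prod_{a\le t}g_{j_au_a}(\omega)\Bigr]\\
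&\qquad\le(2/\mu)^t\sum_{(j,u)\in\mathcal P}\E\bigl[Z^{t-1}g_{ju}\mathbf 1_{O_u}\bigr]
\le4^tn^{-\gamma}+(2n)^te^{-n^\gamma}.
\end{align*}
The last inequality splits the expectation over $\mathcal E$ and $\mathcal E^c$ and uses \eqref{eq:good} and \eqref{eq:errors}.

Let $z$ be an independent uniform $r$-subset of $[K]$. The selected pairs are exchangeable, and $r$ does not depend on $n$. A union bound over at most $r2^r$ cases shows that, with probability $1-o(1)$,
\[
\omega^{U(z')}\notin O_{u_a}\qquad\text{for all }z'\subset z\text{ and }a\in z\setminus z'.
\]
On this event, fix $i$, start from $\omega^{U(z\cap A_i)}$, and swap the nodes $u_a$ with $a\in z\setminus A_i$ one at a time. None of them lies in $S_i$, so no swap changes $X_i$. Hence $\Phi(z)=X(\omega^{U(z)})$.

Almost surely, $X(\omega^U)\in\mathcal S$ for all $U\subset V_n$. So with probability $1-o(1)$, the map $\Phi$ is simple and $\Phi(z)\in\mathcal S$. Since $z$ is independent of $\Phi$, some simple realization of $\Phi$ has more than two thirds of its values in $\mathcal S$.\qed

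\subsection{Proof of Lemma \ref{lem:path}}
Put $\tau=(100\Lambda)^{-1/\theta}$, $T=\{u:I_{v_0u}>\tau\}$ and $T'=\{u:I_{v_Lu}>\tau\}$. Then
\[
|T|\le\Lambda\tau^{-1/q}=\frac1{100\tau},
\qquad
\sum_{u\notin T}I_{v_0u}\le\Lambda\tau^\theta=\frac1{100},
\]
and likewise for $T'$. Suppose that $(L+1)\varphi<\tau$. Then the nodes of $T$ are at distance less than $L/4$ from $v_0$, and those of $T'$ are at distance less than $L/4$ from $v_L$. So the sets are disjoint, and each node of $P$ is at distance at least $L/4$ from one of them.

Consider the four configurations $\omega$, $\omega^T$, $\omega^{T'}$ and $\omega^{T\cup T'}$. If $i\in P$ is far from $T$, swapping $T$ changes $y_i$ with probability at most $|T|\varphi$, and similarly for $T'$. Hence the four values of $y_i$ sum to zero except with probability $2\varphi/(100\tau)$. By \eqref{eq:parity} and a union bound, the four values of $\xi_{v_0}\xi_{v_L}$ sum to one with probability at most $0.02$.

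Redrawing all shocks outside $T$ changes $\xi_{v_0}$ with probability at most $0.01$. Freezing the redrawn shocks at a suitable value gives a bit $\psi(\varepsilon_T)$ with $\P(\xi_{v_0}\ne\psi(\varepsilon_T))\le0.01$. Choose $\psi'(\varepsilon_{T'})$ in the same way for $\xi_{v_L}$. Except with probability $0.08$, the four values of $\xi_{v_0}\xi_{v_L}$ sum to
\[
\bigl(\psi(\varepsilon_T)+\psi(\varepsilon'_T)\bigr)\bigl(\psi'(\varepsilon_{T'})+\psi'(\varepsilon'_{T'})\bigr).
\]
The four bits here are independent with means in $[0.49,0.51]$, so the product equals one with probability greater than $0.24$. Since $0.24-0.08>0.02$, we have a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:ring}}
Label the ring $0,\dots,n-1$, and call the multiples of $\ell$ grid nodes. The shock at a grid node consists of a uniform priority and two seeds. The other shocks are not used. Apply Lemma \ref{lem:seq} with $W_0$ equal to the set of non-grid nodes, and generate each arc of $W_0$ from the first seed of the preceding grid node. Then add the grid nodes one at a time in order of increasing priority, each using its own second seed.

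A non-grid observation depends on one shock, at distance less than $\ell$. So if $s=d_n(i,u)\ge\ell$ and $I_{iu}>0$, both nodes are grid nodes, and $s\equiv0$ or $n\pmod\ell$.

Suppose that each of the two open arcs between $i$ and $u$ contains a grid node with higher priority than $i$. Then $X_i$ is computed from the shocks on the closed arc that joins these two nodes through $i$, and redrawing $\varepsilon_u$ does not change it. Each open arc contains at least $s/\ell-1$ grid nodes, so $i$ outranks all of them with probability at most $\ell/s$. Hence $I_{iu}\le2\ell/s$.\qed

\subsection{Proof of Lemma \ref{lem:cells}}
\paragraph{Step 1. Random Partitions.}
Let $s_k=2^k\ell$, and let $k_*\ge1$ be the first index with $s_{k_*}\ge L$. The shock at a node $v$ has the following independent parts:
\begin{itemize}
\item a mark that makes $v$ a \emph{center} with probability $\lambda=h\ell^{-d}$;
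\item for each $0\le k<k_*$, an exponential variable $e_{k,v}$ with mean $s_k$;
\item a uniform seed for each pair $(k,\mathcal C)$ with $k\le k_*$ and $\mathcal C\subset V_n$.
\end{itemize}
If there is no center, generate the whole array from a seed of node $1$. Otherwise, following \citet{MPX}, let $z_k(i)$ be the center $v$ that minimizes $d_n(i,v)-e_{k,v}$.

Fix $i$, and let $\Gamma_k(R)$ be the event that $z_k$ is not constant on $\N(i,R)$. This event requires the two smallest values of $d_n(i,v)-e_{k,v}$ to differ by at most $2R$. Condition on the minimizer and on the shifts of the other centers. The memoryless property then gives
\begin{equation}\label{eq:cut}
\P(\Gamma_k(R)\mid\text{centers})\le2R/s_k.
\end{equation}
Given the centers, the maps $z_k$ are independent across $k$.

Let $\mathcal H$ be the event that every node has a center within distance $\ell$ and that $e_{k,v}\le hs_k$ for all $k,v$. By Assumption \ref{ass:growth}, $\P(\mathcal H^c)\le ne^{-c_Vh}+nk_*e^{-h}$, which is smaller than any power of $1/n$. On $\mathcal H$,
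\begin{equation}\label{eq:radius}
d_n(j,z_k(j))\le2hs_k\qquad\text{for all }j\text{ and }k.
\end{equation}

\paragraph{Step 2. The Representation.}
Define labels $c_0=z_0$ and $c_k=z_k\circ z_0$ for $1\le k<k_*$, and let $c_{k_*}$ be constant. Put
\[
B_k=\{j:c_k\text{ is not constant on }\N(j,1)\},
\qquad
W_k=V_n\setminus\bigcup_{l\ge k}B_l.
\]
The sets $W_k$ increase to $V_n$. Since $B_k\subset B_0$, the set $W_0=V_n\setminus B_0$ depends only on $z_0$. The label $c_k$ is constant on each component of $W_k$. On $\mathcal H$, any two nodes of such a component are therefore within distance $6hs_k$. Apply Lemma \ref{lem:seq}, using for a component $\mathcal C$ of $W_k$ the seed $(k,\mathcal C)$ of the center $z_0(\min\mathcal C)$.

Let $k(i)$ be the first $k$ with $i\in W_k$. If $k(i)=k\ge1$, then $i\in B_{k-1}$. On $\mathcal H$, this implies the event $J_k=\Gamma_0(1)\cap\Gamma_{k-1}(3h\ell)$. This event involves only $z_0$ and $z_{k-1}$, and \eqref{eq:cut} gives
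\begin{equation}\label{eq:J}
\P(J_k\mid\text{centers})\le24h/s_k.
\end{equation}

\paragraph{Step 3. Influences.}
Redraw the shock at $u$, and put $s=d_n(i,u)$. At a negligible cost in probability, we restrict attention to the event that both configurations lie in $\mathcal H$. Nothing changes unless $u$ is a center in at least one of them, which has probability at most $2\lambda$. This proves the first bound.

Let $k=k(i)$ in the original configuration, put $R_k=9hs_k$, and suppose that $s>2R_k$. A value $z_l(j)$ can change only if it equals $u$ in one of the configurations. By \eqref{eq:radius}, $z_l$ is thus unchanged on $\N(i,R_k)$ whenever $s_l\le s/(4h)$, and in particular for all $l\le k$. If $k=0$, the component of $i$ in $W_0$ and its seed are unchanged, and so is $X_i$.

Now let $k\ge1$, and suppose also that $\Gamma_l(R_k)$ fails in both configurations for every $l<k_*$ with $s_l>s/(4h)$. The map $z_0$ sends $\N(i,6hs_k+2)$ into $\N(i,R_k)$, so every $B_l$ is unchanged within $\N(i,6hs_k+1)$. Hence the component of $i$ in $W_k$ is unchanged, as are all earlier components inside it. Their seeds belong to the same centers, which lie in $\N(i,R_k)$ and so differ from $u$. Again $X_i$ is unchanged.

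For $s>18h\ell$, a change of $X_i$ therefore requires $J_k$ for some $k\ge1$, together with one of two alternatives. Either $s_k\ge s/(18h)$, or $\Gamma_l(R_k)$ occurs in one of the configurations for some $l>k$ with $s_l>s/(4h)$. Condition on the two sets of centers. By \eqref{eq:cut}, \eqref{eq:J} and independence across scales, the probability of a change is at most
\[
\sum_{k:\,s_k\ge s/(18h)}\frac{24h}{s_k}
+\sum_{k=1}^{k_*}\frac{24h}{s_k}\sum_{l:\,s_l>s/(4h)}\frac{4R_k}{s_l}
\ \lesssim\ \frac{h^2+k_*h^3}{s}\ \lesssim\ \frac{h^4}s.
\]
Multiplying by $2\lambda$ gives the second bound.\qed

\end{document}
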